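# Partially Ordered Multiobjective Shortest Path Problems: A Trichotomy for Regular Commutative Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding all optimal path costs when the objectives take values in cost monoids and are only partially ordered by priority, as in the rulebook framework. Fix finitely many cost monoids, each of which is either regular and commutative or of finite breadth, and let algorithms access them by multiplication and comparison. We classify every class of rulebooks over these monoids that is closed under deleting rules. The problem is solvable in polynomial time, or it has exponentially large solutions but is solvable in output-polynomial time, or it has no output-polynomial algorithm unless P = NP. Each case has an explicit structural description.

For sum and max rules, assuming P ≠ NP, an output-polynomial algorithm exists exactly when the priority orders have bounded width and the sum rules form a chain. The number of rules need not be bounded.

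## 1 Introduction

The behavior of an autonomous vehicle is judged by many competing rules. Some priorities among them are clear, while others, such as the priority between clearance and travel time, are deliberately left open. A *rulebook* [2] records this information as a partial order on the rules. Two paths may then be incomparable, and the planner's task is to find the *front*: the set of all optimal cost vectors.

The two extreme priority orders have been studied in detail. For total orders, Slutsky, Yershov, Wongpiromsarn, and Frazzoli [17] introduced regular cost monoids and gave a polynomial-time algorithm for any number of regular rules. With no priorities at all, the front is the Pareto front. It can be exponentially large for two sums [8], and Bökler et al. [1] showed that it cannot be computed even in time polynomial in the input and the output unless P = NP. One sum together with one or two bottlenecks is tractable [3, 14].

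Much less is known between these extremes. An exact algorithm for general rulebooks, with exponential worst-case complexity, appears in [18], and an approximate search algorithm appears in [16]. Output-sensitive algorithms for the same kind of dominance are known in databases [15], but there the candidates are listed explicitly. To our knowledge, it has not been determined which rulebooks admit efficient exact planning.

We answer this question for classes of rulebooks that are closed under deleting rules and use finitely many monoids, accessed by multiplication and comparison. The answer involves the *breadth* of a monoid, which is the number of factors needed to determine a product. For instance, max has breadth one and sum has infinite breadth. Monoids of finite breadth are unrestricted in our setting, and those of infinite breadth are assumed to be regular and commutative.

Our main result (Theorem 1) shows that, if P ≠ NP, such a class has an output-polynomial algorithm exactly when its rulebooks have bounded width and consist of

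- one chain of regular rules,
- any number of bottleneck rules, and
- a bounded number of further rules of finite breadth.

Priorities between these three parts are otherwise arbitrary. The theorem also identifies the classes solvable in polynomial time. Given a suitable partition into $d+1$ chains, our algorithm finds a front of size $K$ in time $(K+1)^{\lceil d/2\rceil}$ times a polynomial in the input size (Theorem 2). This exponent is optimal under the Strong Exponential Time Hypothesis (Theorem 3).

Several tools come from earlier work. The algorithm calls the procedure of [17], deletes edges above bottleneck thresholds as in [14], and organizes the search by the local upper bounds of [12]. The lower bounds use the time-out argument of [13] and bypass paths like those in [1].

The remainder of the paper is organized as follows. Section 2 formulates the problem, and Section 3 explains why direct approaches fail. Section 4 studies breadth. Section 5 states the trichotomy and describes the obstructions to tractability. Section 6 presents the algorithm, and Section 7 proves the lower bounds and completes the classification.

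## 2 Shortest Path Problem with Partially Ordered Rules

**Definition 1.** *We recall two notions from [5, 17].*

- *A **cost monoid** is a monoid $S$ with a total order in which the unit $\mathbf 1$ is the least element, and $a\le a'$ implies $ac\le a'c$ and $ca\le ca'$.*
- *A cost monoid is **regular** if $ac=ac'=a'c$ implies $a'c'\le ac$ (see [17, Lemma 2]).*

All our monoids have at least two elements. The standard regular examples are $\mathbf R_+=(\mathbb R^{\ge0},+)$ and $\mathbf R_{\mathrm m}=(\mathbb R^{\ge0},\max)$.

**Definition 2.** *A **rulebook** is a finite set $R$ of rules, with a strict partial order $\succ$ ("is higher than") and a cost monoid $S_r$ for each rule $r$.*

- *A **cost** is an element of $\prod_{r\in R}S_r$. Costs are multiplied coordinatewise.*
- *A rule $r$ is **decisive** for costs $x,y$ if $x_r\ne y_r$ and $x_\rho=y_\rho$ for all $\rho\succ r$.*
- *We say that $x$ **dominates** $y$, and write $x\sqsubseteq y$, if $x_r<y_r$ for every decisive rule $r$.*

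Equivalently, whenever $x$ is worse than $y$ on a rule, it is better on a higher rule. This is the order of [2], in which rules of equal rank behave as incomparable ones. A coordinatewise inequality $x\le y$ implies $x\sqsubseteq y$.

A *chain* is a set of pairwise comparable rules, and an *antichain* is a set of pairwise incomparable rules. The *width* is the largest size of an antichain. By Dilworth's theorem [4], it equals the least number of chains that cover $R$. We apply properties of monoids to their rules, speaking for instance of regular rules.

The next lemma uses the classical argument that bounds the dimension of an order by its width.

**Lemma 1 (Lexicographic Description of Dominance).** *Let $R$ be partitioned into chains $D_0,\dots,D_d$. There are lists $L_0,\dots,L_d$, each containing all rules with higher rules first, such that each rule of $D_j$ is preceded in $L_j$ only by rules higher than it. If $\le_j$ is the lexicographic order on costs given by $L_j$, then*
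$$x\sqsubseteq y\iff x\le_j y\ \text{ for all } j=0,\dots,d.$$

*Proof.* Let $D_j$ be $r_1\succ r_2\succ\cdots$. List the rules higher than $r_1$, then $r_1$, then the remaining rules higher than $r_2$, then $r_2$, and so on. Put the leftover rules last, and respect priorities within each group.

The first rule of $L_j$ at which $x$ and $y$ differ is decisive. Conversely, a decisive rule in $D_j$ is the first difference in $L_j$. The equivalence follows. □

In particular, $\sqsubseteq$ is a partial order.

Consider a directed graph $\mathcal G$ with distinct root and goal vertices and a cost $w(e)$ on each edge. A *path* runs from the root to the goal and may repeat edges. Its cost is the product of its edge costs. The **front** is the set of $\sqsubseteq$-minimal path costs. Throughout, $n$ is the number of rules, $m$ the number of edges, and $K$ the size of the front.

Removing a cycle from a path increases no coordinate of its cost. Hence $K\le 2^m$, and every path cost is dominated by an element of the front.

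*Problem 1 (Rulebook Shortest Path Problem (RSPP)).* Given a rulebook and a weighted graph, output one path for each element of the front.

*Remark 1.* As in [17], multiplying or comparing two elements of a monoid takes one step. Algorithms are deterministic, start from the input weights and the units, and have no other access to monoid elements. Their remaining steps are those of an ordinary machine. An algorithm is **output-polynomial** if its running time is polynomial in $n+m+K$.

We use the following result as a subroutine.

**Proposition 1 ([17, Lemma 4 and Proposition 2]).** *For a graph weighted in a lexicographic product of $n$ regular cost monoids, Iterated Dijkstra Propagation computes a subgraph whose paths are exactly the optimal paths.*

That procedure makes $2n$ runs of Dijkstra's algorithm and takes time $O(nm\log m)$.

## 3 Rulebook Fronts and Failure of Direct Approaches

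Our examples are built from *bundles*, that is, sets of parallel edges. Parallel edges can always be subdivided, with the unit cost placed on one half.

Take a chain $r_1\succ\dots\succ r_\ell$ of Boolean rules, with monoid $(\{0,1\},\max)$, and a travel time rule incomparable with all of them. Join $\ell$ bundles in series. In the $i$th bundle, the robot either violates $r_i$ or spends time $2^{\ell-i}$. If the violations of a path spell the binary number $X$, then its time is $2^\ell-1-X$. All $2^\ell$ costs therefore belong to the front.

The priority order has only $\ell+1$ total extensions, so applying Proposition 1 to each of them misses almost the whole front.

Now append a final edge that violates every $r_i$. The front shrinks to a single cost. However, a method that computes the front at every vertex still builds $2^\ell$ labels, and a method that tries all combinations of bottleneck thresholds still examines $2^\ell$ subgraphs. The algorithm of Section 6 solves both instances in time $K$ times a polynomial in $\ell$.

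## 4 Breadth of Cost Monoids

We borrow the following term from lattice theory.

**Definition 3.** *The **breadth** of a cost monoid is the least $b$ such that every product equals the product of at most $b$ of its factors, kept in their original order. A monoid of breadth one is a **bottleneck**. If no such $b$ exists, the monoid is **cumulative**.*

*Example 1.* The monoid $\mathbf R_{\mathrm m}$ is a bottleneck, and $\mathbf R_+$ is cumulative. The counter $\mathbf N_b=\{0,\dots,b\}$, with addition capped at $b$, is regular and has breadth $b$. Every finite cost monoid has finite breadth.

**Lemma 2.** *Let $S$ be a cost monoid.*

1. *If $S$ is a bottleneck, then its operation is $\max$ and it is regular. Otherwise, $a<a^2$ for some $a\in S$.*
2. *If $S$ has breadth $b$, then any $m$ elements generate at most $(m+1)^b$ distinct products.*

*Proof.* We always have $ac\ge\max\{a,c\}$, and breadth one means that equality always holds. In that case $ac=ac'=a'c$ bounds both $a'$ and $c'$, which gives regularity. If instead $ac>e=\max\{a,c\}$, then $e^2\ge ac>e$. The second claim follows by counting sequences of at most $b$ generators. □

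A commutative cumulative monoid contains elements that imitate the binary weights of Section 3. To obtain lower bounds for an arbitrary monoid, whose order need not be computable, we also need these elements to have an efficiently decidable order on their products. For an exponent vector $u$, write $s^u=s_1^{u_1}\cdots s_\ell^{u_\ell}$.

**Lemma 3 (Computable Scales).** *Let $S$ be a commutative cumulative cost monoid. There is a polynomial-time Turing machine such that, for all $\ell,N\ge1$, some $s_1,\dots,s_\ell\in S$ have the following two properties. First,*
$$s_1\cdots s_{i-1}s_i^2>s_1\cdots s_\ell\qquad(1\le i\le\ell).\tag{1}$$
*Second, given $u,v\in\{0,\dots,N\}^\ell$ in binary, the machine decides whether $s^u\le s^v$.*

*Proof.* Suppose first that there are arbitrarily long strictly increasing sequences $\mathbf 1<x<x^2<\cdots$. Choose one that reaches the exponent $N2^\ell$, and put $s_i=x^{2^{\ell-i}}$. Inequality (1) becomes $2^\ell>2^\ell-1$, and the machine simply compares integers.

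Otherwise there is $p\ge1$ such that $x^p=x^{p+1}$ for all $x\in S$. We treat this case in three steps.

*Step 1: steep sequences.* Call a sequence *irredundant* if omitting any one term decreases its product. Subsequences of an irredundant sequence are irredundant. Since $S$ is cumulative and commutative, there are arbitrarily long irredundant sequences $y_1\ge y_2\ge\cdots$.

The element $e=y_{i+p}^p$ is idempotent. If $y_i\le e$, then
$$y_i\cdots y_{i+p}\le e\le y_{i+1}\cdots y_{i+p},$$
contrary to irredundancy. Keeping every $p$th term thus gives arbitrarily long irredundant sequences with $x_{i+1}^p<x_i$. Call these *steep*. Their subsequences are steep as well.

In a steep sequence, any product of terms after $x_i$, with repetitions allowed, is at most $x_{i+1}^p<x_i$. Hence $u\mapsto x^u$ is nondecreasing for the lexicographic order on exponent vectors. Moreover, the first $\ell$ terms of a steep sequence of length $\ell+1$ satisfy (1), because
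$$x_1\cdots x_{i-1}x_i^2\ge x_1\cdots x_{\ell+1}>x_1\cdots x_\ell .$$

*Step 2: a uniform equality relation.* Exponents can be capped at $p$, so we view exponent vectors as words over $\Sigma=\{0,\dots,p\}$. The *type* of a sequence is the set of pairs of words $(u,v)$ with $x^u=x^v$. There are finitely many types of each length.

Call a steep sequence *homogeneous* if any two of its subsequences of equal length have the same type. Ramsey's theorem gives homogeneous sequences of every length. Their types form an infinite, finitely branching tree under deletion of the last term. By König's lemma this tree has an infinite branch.

Write $u\sim v$ if $(u,v)$ belongs to the type of the appropriate length on this branch. This equivalence relation has three properties.

- (a) Inserting or deleting a $0$ at the same position in both words preserves $\sim$, by homogeneity.
- (b) Inserting the same letter at the same position in both words preserves $\sim$, by (a) and multiplication.
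- (c) If $u\sim v$, then every word lexicographically between them is equivalent to both, by Step 1.

Let $s_1,\dots,s_\ell$ be the first $\ell$ terms of a homogeneous sequence of length $\ell+1$ whose type is on the branch. By Step 1, it remains to decide $\sim$ in polynomial time.

*Step 3: deciding equality.* Let $u=z\lambda u'$ and $v=z\mu v'$, where $z$ is their common prefix and $\lambda<\mu$ are letters. Let $\bar0$ be the zero word of length $|u'|$. Put $\varepsilon=0$ if $u'=\bar0$, and $\varepsilon=1$ otherwise. We claim that
$$u\sim v\iff z\lambda\varepsilon\sim z\mu0.\tag{2}$$

Suppose $u\sim v$. If $\varepsilon=0$, then (c) gives $z\lambda\bar0\sim z\mu\bar0$, and we apply (a). If $\varepsilon=1$, then $z\lambda0u'\sim z\mu0v'$ by (a). Both $z\lambda1\bar0$ and $z\mu0\bar0$ lie between these two words, so (c) and (a) give $z\lambda1\sim z\mu0$.

Conversely, suppose $z\lambda\varepsilon\sim z\mu0$. For either value of $\varepsilon$, property (c) gives $z\lambda1\sim z\mu0$. Consequently
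$$z\mu0v'\sim z\lambda1v'\sim z\mu0\bar0,$$
where the first equivalence uses (b) and the second uses (a) and (c). Hence $v\sim z\mu\bar0$.

If $\varepsilon=0$, then $u\sim z\mu\bar0$ by (a). Otherwise, let $u''$ have a $1$ at the first nonzero position of $u'$ and zeros elsewhere. By (a), $z\lambda u''\sim z\mu\bar0$, and $u$ lies between these words. In both cases $u\sim v$, which proves (2).

For each of the finitely many triples $(\lambda,\mu,\varepsilon)$, the set of words $z$ satisfying the right side of (2) is closed under inserting letters, by (b). By Higman's lemma [9], such a set consists of the words that contain, as a subsequence, a member of some fixed finite list. A machine that stores these lists decides (2) in polynomial time. □

## 5 Decomposable Rulebooks

**Definition 4.** *We use the following properties of a class $\mathcal C$ of rulebooks.*

- *The class is **admissible** if it is closed under isomorphism and deletion of rules, it uses finitely many monoids, and each cumulative monoid that it uses is regular and commutative.*
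- *A **$(d,k)$-decomposition** of a rulebook is a partition into possibly empty chains $D_0,\dots,D_d$ such that the rules in $D_0$ are regular, the other rules have finite breadth, and at most $k$ of those other rules are not bottlenecks. The class is **decomposable** if, for some fixed $d$ and $k$, all its members have such a decomposition.*
- *The class is **almost hierarchical** if, for some fixed $k$, each member becomes a chain of regular rules after deleting at most $k$ rules of finite breadth.*

An almost hierarchical class is decomposable, since each deleted rule can form a chain of its own.

**Theorem 1 (Trichotomy).** *Let $\mathcal C$ be an admissible class, and consider RSPP on $\mathcal C$ in the model of Remark 1.*

1. *If $\mathcal C$ is almost hierarchical, then RSPP is solvable in polynomial time.*
2. *If $\mathcal C$ is decomposable but not almost hierarchical, then RSPP is solvable in output-polynomial time. For every $\ell$, some instance with at most $2\ell$ rules and $O(\ell)$ edges has $K=2^\ell$.*
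3. *If $\mathcal C$ is not decomposable, then RSPP has no output-polynomial algorithm unless $\mathrm P=\mathrm{NP}$.*

The proof is completed in Section 7. We first identify the patterns that separate the three cases.

**Definition 5.** *A **conflict** of size $\ell$ is a rulebook with two **sides**, of one of the following forms.*

- *(C1) Two incomparable cumulative rules. This counts as a conflict of every size.*
- *(C2) A chain of $\ell$ rules and a cumulative rule incomparable with all of them.*
- *(C3) Two chains of $\ell$ rules, with no priorities between the chains.*
- *(C4) Two chains $r_1\succ\dots\succ r_\ell$ and $r'_1\succ\dots\succ r'_\ell$, where $r_i$ and $r_i'$ are incomparable and both are higher than $r_j$ and $r'_j$ whenever $i<j$.*

*A conflict is **strong** if none of its rules is a bottleneck.*

**Lemma 4 (Obstructions).** *Let $\mathcal C$ be admissible and $\ell\ge2$. Suppose no member of $\mathcal C$ contains an antichain of $\ell$ rules or a chain of $\ell$ non-regular rules.*

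1. *If no member contains a strong conflict of size $\ell$, then $\mathcal C$ is decomposable.*
2. *If no member contains a conflict of size $\ell$, then $\mathcal C$ is almost hierarchical.*

*Proof.* Fix $R\in\mathcal C$. Mark its non-bottleneck rules in the first case, and all its rules in the second. Then no conflict of size $\ell$ consists of marked rules. By Dilworth's theorem, $R$ is a union of fewer than $\ell$ chains. In particular, any $\ell^2$ rules include a chain of $\ell$ rules.

Take a maximal family of disjoint incomparable pairs $(r_i,r'_i)$ of marked rules. We claim that its size is bounded in terms of $\ell$.

If the family is sufficiently large, we can pass to a large subfamily in which $r_1\succ r_2\succ\cdots$ and all the $r'_i$ lie in one chain. Color $i<j$ red if $r_i$ and $r'_j$ are incomparable. Otherwise, color it blue if $r_j$ and $r'_i$ are incomparable, and green if they are comparable. Ramsey's theorem gives $2\ell$ indices whose pairs all have one color, and we renumber them $1,\dots,2\ell$.

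In the red case, $r_1,\dots,r_\ell$ and $r'_{\ell+1},\dots,r'_{2\ell}$ form (C3). The blue case is symmetric. In the green case, let $i<j$. We have $r_i\succ r'_j$, since otherwise $r'_j\succ r_i\succ r_j$. We have $r'_i\succ r_j$, since otherwise $r_i\succ r_j\succ r'_i$. Finally $r'_i\succ r'_j$, since otherwise $r'_j\succ r'_i\succ r_j$. These rules form (C4). Each case is excluded, which proves the claim.

Let $Y$ be the set of rules in the pairs of the maximal family. Let $X$ consist of

- all non-regular rules,
- the rules of finite breadth in $Y$, and
- the marked rules that are incomparable with some cumulative rule in $Y$.

The first group has fewer than $\ell^2$ rules, and they have finite breadth by admissibility. The rules in the third group have finite breadth because (C1) is excluded. There are at most $\ell^2|Y|$ of them because (C2) is excluded. Thus $X$ is a set of bounded size whose rules all have finite breadth.

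Let $D_0$ be the set of marked rules outside $X$. These rules are regular. If two of them were incomparable, maximality would put one in $Y$. That rule would be cumulative, and so the other would belong to $X$. Hence $D_0$ is a chain.

This proves the second statement. For the first, the rules outside $D_0$ are bottlenecks or members of $X$, and they are covered by fewer than $\ell$ chains. □

We associate costs $\alpha_1,\dots,\alpha_\ell$ with the first side of a conflict. If this side is a single cumulative rule, as in (C1) or (C2), then $\alpha_i$ has the element $s_i$ of Lemma 3 in that coordinate. If it is a chain, then $\alpha_i$ has an element $a>\mathbf 1$ in the coordinate of its $i$th highest rule. When that rule is not a bottleneck, we choose $a<a^2$. All other coordinates are units.

Define $\beta_1,\dots,\beta_\ell$ in the same way for the second side. All these costs commute with each other.

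**Lemma 5.** *In any conflict, the $2^\ell$ products $\gamma_1\cdots\gamma_\ell$ with $\gamma_i\in\{\alpha_i,\beta_i\}$ are pairwise incomparable. In a strong conflict, none of the $2\ell$ costs*
$$\alpha_1\beta_1\cdots\alpha_{i-1}\beta_{i-1}\,\alpha_i^2,\qquad \alpha_1\beta_1\cdots\alpha_{i-1}\beta_{i-1}\,\beta_i^2\tag{3}$$
*dominates $\alpha_1\beta_1\cdots\alpha_\ell\beta_\ell$.*

*Proof.* No rule is higher than a side consisting of a single cumulative rule. Any rule higher than the $i$th rule of a chain side is the $j$th rule of a chain side, for some $j<i$.

Let products $x,y$ first make different choices at index $i$, with $x$ using $\alpha_i$. If the first side is a chain, then its $i$th rule is decisive and $x$ is larger there.

If the first side is a cumulative rule $r$, then $x_r\ge zs_i$ and $y_r\le zs_{i+1}\cdots s_\ell$, where $z$ is a subproduct of $s_1\cdots s_{i-1}$. We must have $zs_i>zs_{i+1}\cdots s_\ell$. Otherwise, multiplying by $s_i$ and by the factors missing from $z$ would contradict (1).

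In both cases $x\not\sqsubseteq y$. The second side gives $y\not\sqsubseteq x$ in the same way.

For a cost in (3), consider the rule that carries the squared factor. The cost exceeds $\alpha_1\beta_1\cdots\alpha_\ell\beta_\ell$ on that rule, by $a^2>a$ or by (1), and agrees with it on all higher rules. □

## 6 Iterated Algorithm for Decomposable Rulebooks

Throughout this section we are given a $(d,k)$-decomposition in which the rules outside $D_0$ have breadth at most $b$. Commutativity is not needed here. Put $M=(m+1)^{kb+1}$.

**Lemma 6.** *In time $O(nM\log M)$, the instance can be replaced by one with at most $M$ edges in which every rule outside $D_0$ is a bottleneck. The paths of the two instances are in a cost-preserving bijection.*

*Proof.* Let $X$ be the set of non-bottleneck rules outside $D_0$. Starting at the root, generate all reachable pairs $(v,a)$, where $v$ is a vertex and $a$ is the cost accumulated on $X$. By Lemma 2, there are at most $(m+1)^{kb}$ values of $a$.

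Edges between these pairs keep their original weights outside $X$ and have unit weights on $X$. Join each pair $(\mathrm{goal},a)$ to a new goal by an edge with weight $a$ on $X$ and units elsewhere.

This construction preserves paths and their costs. Only the last edge of a path can have a non-unit weight on $X$, so the operations of these rules can be replaced by $\max$. □

We work with this expanded graph from now on. All its rules are regular. Let $L_j$ and $\le_j$ be as in Lemma 1, and let $\infty$ be greater than every cost in each order.

**Definition 6.** *A **bound** is a tuple $t=(t^1,\dots,t^d)$ whose entries are costs or $\infty$. Its **zone** is*
$$Z(t)=\{x: x<_j t^j\text{ for } j=1,\dots,d\}.$$
*We write $\mathrm{opt}(t)$ for the $\le_0$-least path cost in $Z(t)$.*

A cost that dominates a member of a zone also lies in that zone. Hence $\mathrm{opt}(t)$ exists, and belongs to the front, whenever the zone contains a path cost.

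A zone constrains cumulative rules as well as bottlenecks, and constraints on several sums are NP-hard in general. The next lemma shows that only the bottleneck constraints have to be enforced. The choice of $L_0$ takes care of the others.

**Algorithm 1:** `ZoneOptimum`

**Data:** A bound $t$.
**Result:** $\mathrm{opt}(t)$ with a subgraph of its paths, or "none".

1. For every choice of one rule $r_j$ for each $j$ with $t^j\ne\infty$:
   - Let $\mathcal H$ consist of the edges $e$ that satisfy, for all such $j$,
     - $w(e)_\rho\le t^j_\rho$ for every $\rho\notin D_0$ preceding $r_j$ in $L_j$, and
     - $w(e)_{r_j}<t^j_{r_j}$ if $r_j\notin D_0$.
   - Apply Proposition 1 to $\mathcal H$ with the order $\le_0$.
2. Among the results whose costs lie in $Z(t)$, return one of $\le_0$-least cost. If there is no such result, return "none".

**Lemma 7.** *Algorithm 1 is correct and applies Proposition 1 at most $n^d$ times. The paths of the returned subgraph are exactly the paths of cost $\mathrm{opt}(t)$.*

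*Proof.* If the zone contains no path cost, the algorithm returns "none". Otherwise let $q=\mathrm{opt}(t)$. Consider the choice in which $r_j$ is the first rule of $L_j$ at which $q$ and $t^j$ differ. Paths of cost $q$ lie in $\mathcal H$, so the optimal cost $p$ in $\mathcal H$ satisfies $p\le_0q$.

Suppose $p\ge_jt^j$ for some $j$. Then $p>_jq$. Let $\rho$ be the first rule of $L_j$ at which $p$ and $q$ differ, so that $p_\rho>q_\rho$. This rule cannot come after $r_j$, since then $p<_jt^j$.

If $\rho$ precedes $r_j$, then $p_\rho>q_\rho=t^j_\rho$. If $\rho=r_j$, then $p_\rho\ge t^j_\rho$. The definition of $\mathcal H$ excludes both possibilities for a rule outside $D_0$, so $\rho\in D_0$.

The rule $\rho$ is decisive for $p$ and $q$. Since it lies in $D_0$, it is also their first difference in $L_0$. This gives $p>_0q$, a contradiction. Therefore $p\in Z(t)$, and so $p=q$.

Finally, whether a path lies in a subgraph $\mathcal H$ depends only on its cost. Any $\mathcal H$ that contains one path of cost $q$ thus contains all of them, and Proposition 1 gives the last claim. □

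To decide which zones to search, we use the local upper bounds of [12]. The orders $\le_j$ have no ties between distinct costs, which permits a short treatment.

Call a bound **tight** if $t^j<_it^i$ whenever $i\ne j$ and $t^j\ne\infty$. The finite entries of a tight bound are distinct. A **corner** of a finite set $F$ of costs is a tight bound with entries in $F\cup\{\infty\}$ whose zone misses $F$.

**Lemma 8.** *Let $F$ be a finite set of costs, and let $q\notin F$.*

1. *A cost $x$ lies in the zone of some corner of $F$ if and only if, for every $f\in F$, there is $j\ge1$ with $x<_jf$.*
2. *The corners of $F\cup\{q\}$ are of two kinds: corners of $F$ whose zones miss $q$, and tight bounds obtained from a corner $t$ of $F$ with $q\in Z(t)$ by replacing one entry with $q$. Each corner of the second kind is obtained exactly once.*

*Proof.* If $x\in Z(t)$ and $f\notin Z(t)$, then $x<_jt^j\le_jf$ for some $j$.

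Conversely, suppose $x$ satisfies the condition. Let $t^j$ be the $\le_j$-least element of $F\cup\{\infty\}$ strictly above $x$. Then $Z(t)$ contains $x$ and misses $F$. If a finite entry satisfies $t^j\ge_it^i$ for some $i\ne j$, replace $t^j$ by its $\le_j$-successor in $F\cup\{\infty\}$. The only member of $F$ that could enter the zone is the old $t^j$, and coordinate $i$ excludes it. Repeating this step ends in a corner.

For the second statement, bounds of both kinds are clearly corners of $F\cup\{q\}$. A corner of $F\cup\{q\}$ that does not use $q$ is of the first kind.

Now let $u$ be a corner with $u^j=q$, and put
$$A=\{f\in F:f<_iu^i\text{ for all }i\ne j\}.$$
Every $f\in A$ satisfies $f>_jq$, because $Z(u)$ misses $F$. Replacing $u^j$ by the $\le_j$-least element of $A\cup\{\infty\}$ therefore gives a corner of $F$ whose zone contains $q$. No other replacement works: tightness requires an element of $A\cup\{\infty\}$, and any larger one lets a member of $A$ into the zone. □

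In Algorithm 2, `Push(t)` calls Algorithm 1 and inserts $t$ into the queue with key $\mathrm{opt}(t)$, unless the answer is "none".

**Algorithm 2:** Iterated Zone Search

**Data:** A rulebook with a $(d,k)$-decomposition and the expanded graph.
**Result:** The front, with a path and a subgraph for each element.

```
1  Q = empty priority queue ordered by ≤_0;
2  Push((∞, ..., ∞));
3  while Q is not empty do
4  |  q = least key in Q;
5  |  output q, its subgraph, and a simple path in that subgraph;
6  |  T = all bounds with key q; remove them from Q;
7  |  for t ∈ T and j ∈ {1, ..., d} do
8  |  |  u = t with its j-th entry replaced by q;
9  |  |  if u is tight then Push(u);
```

**Theorem 2.** *Fix $d$, $k$, and $b$. Given a $(d,k)$-decomposition whose rules outside $D_0$ have breadth at most $b$, Algorithm 2 solves RSPP in time*
$$O\big((K+1)^{\lceil d/2\rceil}\,n^{d+1}M\log M\big),\qquad M=(m+1)^{kb+1}.$$
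*For each element of the front, it also returns a subgraph of the expanded graph whose paths are exactly the paths of that cost.*

*Proof.* Let $F$ be the set of costs output so far. We show that two statements hold at line 3: the set $F$ is an initial segment of the front in the order $\le_0$, and $Q$ holds exactly the corners of $F$ whose zones contain a path cost. Both hold initially.

By Lemma 8, a path cost in one of these zones is not dominated by any member of $F$. It is therefore dominated by an element of the front outside $F$. In particular, $Q$ is empty once $F$ is the whole front.

Otherwise, let $q$ be the next element of the front. All keys are then at least $q$. For each $f\in F$ we have $f<_0q$ and $f\not\sqsubseteq q$, so $q<_jf$ for some $j\ge1$. By Lemma 8, $q$ lies in the zone of a corner.

Thus $q$ is the least key, and $T$ consists exactly of the corners whose zones contain $q$. The second part of Lemma 8 shows that lines 6–9 restore the invariant. It also shows that no bound is pushed twice.

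To count the calls to `Push`, represent each element of the front by its ranks in the orders $\le_0,\dots,\le_d$. This gives $K$ points in $\mathbb R^{d+1}$. An orthant $\{y:y_j<a_j\text{ for all }j\}$, with $a_j\in\mathbb R\cup\{\infty\}$, is *empty* if it contains none of these points. By [11] (see also [12]), the number of maximal empty orthants is $O((K+1)^{\lfloor(d+1)/2\rfloor})$.

A pushed bound $t$ is a corner of an initial segment of the front. Let $t^0=\mathrm{opt}(t)$, or $\infty$ if the zone has no path cost. Every finite $t^j$ with $j\ge1$ precedes $t^0$ in the order $\le_0$. Hence $(t^0,\dots,t^d)$ defines an empty orthant. This orthant is maximal, because raising a finite coordinate $j$ admits the point $t^j$.

So there are $O((K+1)^{\lceil d/2\rceil})$ calls to `Push`. Each takes time $O(n^{d+1}M\log M)$ by Lemma 7. A queue operation takes time $O(nm)$, since $K\le2^m$. □

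## 7 Lower Bounds and Proof of the Trichotomy

An RSPP instance **encodes** a CNF formula $\varphi$ if some of its paths are designated as *witnesses* and others as *guards*, subject to three conditions.

- Witnesses can be recognized in polynomial time, and they exist exactly when $\varphi$ is satisfiable.
- The cost of every path that is not a witness is dominated by the cost of a guard.
- The cost of a witness is never dominated by the cost of a guard.

The following argument follows [1, 13].

**Lemma 9.** *Suppose an instance encodes $\varphi$ with $g$ guards. Run an RSPP algorithm for the time that it is allowed when $K\le g$. Then $\varphi$ is satisfiable if and only if the algorithm fails to stop or outputs a witness.*

*Proof.* If $\varphi$ is unsatisfiable, every element of the front is the cost of a guard. Thus $K\le g$, and the algorithm stops without outputting a witness.

If a witness exists, its cost is dominated by an element of the front. The path output for that element must be a witness. Otherwise a guard would dominate it, and hence would dominate the original witness. □

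We now give one construction for each obstruction in Lemma 4. Unspecified weights are units.

**Construction A (strong conflicts).** Let $\varphi$ be a 3-CNF formula whose literal occurrences are numbered $1,\dots,\ell$. Use a strong conflict of size $\ell$, and join the following bundles in series.

- Each variable has one edge for each truth value. The cost of the edge is a product over the occurrences $i$ of that variable, with factor $\alpha_i$ if the occurrence becomes true and $\beta_i$ if it becomes false.
- Each clause has seven edges, one for each way of declaring its occurrences true or false with at least one true. The cost has factor $\beta_i$ for an occurrence declared true and $\alpha_i$ for one declared false.

The witnesses are the paths on which all declarations are correct. They have cost $\alpha_1\beta_1\cdots\alpha_\ell\beta_\ell$. The guards are $2\ell$ additional edges from the root to the goal, with the costs (3).

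If the first incorrect declaration on a path concerns occurrence $i$, then that occurrence contributes $\alpha_i^2$ or $\beta_i^2$. The cost of the path is then coordinatewise at least one of the costs (3). Together with Lemma 5, this shows that the instance encodes $\varphi$.

**Construction B (incomparable chains).** Let $\varphi$ be a CNF formula with variables $x_{j,i}$, where $1\le j\le h$ and $1\le i\le\ell$. Introduce one rule for each literal. For each $j$, the positive literals form a chain in order of $i$, and so do the negative literals. There are no other priorities. An edge *carries* a literal if it has a fixed weight $a>\mathbf 1$ on that rule.

The main route is a series of bundles. Each variable has two edges, carrying its two literals. Each clause has one edge for each of its literals, carrying that literal. The witnesses are the paths on this route that carry no complementary pair.

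For each $(j,i)$, add another route from the root to the goal. It consists of copies of the variable bundles for $x_{j,1},\dots,x_{j,i-1}$, followed by an edge that carries both literals of $x_{j,i}$. The $h(2^\ell-1)$ paths on these routes are the guards. Every non-witness on the main route has cost coordinatewise at least that of a guard.

No guard dominates a witness in either of the following two cases, so in both cases the instance encodes $\varphi$.

- If $\ell=1$, the rules form an antichain and the monoids may be arbitrary. A guard has non-unit cost on two complementary literals, and a witness has unit cost on one of them. This case is essentially the reduction of [7].
- If all rules are Boolean, read the two chains of group $j$ as binary numbers. Their sum is $2^\ell-1$ for a witness and $2^\ell$ for a guard of that group. The guard is therefore lexicographically larger on one of the two chains.

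**Construction C (non-regular chains).** Suppose $ac=ac'=a'c<a'c'$ in a cost monoid. These elements express a forbidden pair of choices, in the spirit of [6]. Given a 3-CNF formula, take a chain with one rule over this monoid for each literal occurrence.

Place the variable bundles first. On the rule of each occurrence of the variable, an edge has weight $a$ if it makes the occurrence true and $a'$ otherwise. Then add a bundle of three edges for each clause. Each edge selects one occurrence, and has weight $c'$ on its rule and $c$ on the rules of the other two.

A coordinate of a path cost equals $a'c'$ if a false occurrence is selected, and equals $ac$ otherwise. Since the rules form a chain, $K=1$. The formula is satisfiable exactly when an optimal path selects only true occurrences.

**Proposition 2.** *If an admissible class that is not decomposable has an output-polynomial algorithm, then $\mathrm P=\mathrm{NP}$.*

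*Proof.* By Lemma 4, the class contains arbitrarily large antichains, chains of non-regular rules, or strong conflicts of one fixed form. It uses finitely many monoids and is closed under deletion. By the pigeonhole principle, it therefore contains one of these patterns in every size, with one fixed monoid on the antichain, on the chain, or on each side of the conflict.

Given a 3-CNF formula, apply Construction B with $\ell=1$, Construction C, or Construction A, respectively. Each has polynomial size, and each has either polynomially many guards or $K=1$. By Lemma 9 and the analysis of Construction C, satisfiability is decided by running the algorithm for $T$ steps, where $T$ is polynomial in the size of the formula.

It remains to simulate these steps on a Turing machine. The weights in each coordinate are generated in one of three ways.

- They may be powers of one fixed element. These form either a fixed finite monoid or a copy of $(\mathbb N,+)$. In the latter case we store exponents in binary.
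- They may be products of the four elements in Construction C. A non-regular monoid in an admissible class has finite breadth, so these elements generate a fixed finite monoid.
- They may be products of the elements $s_i$ of Lemma 3. The input exponents are at most $2$, so exponents stay at most $2^{T+1}$. We choose the $s_i$ with $N=2^{T+1}$, store exponent vectors, and use the machine of Lemma 3 for comparisons. This choice affects neither the size of the instance nor $T$.

Each simulated step takes polynomial time, so 3-SAT is in P. □

*Proof of Theorem 1.* Suppose the members of $\mathcal C$ have $(d,k)$-decompositions. Try all sets $X$ of at most $k$ rules of finite breadth, until the non-bottleneck rules outside $X$ form a chain of regular rules. Take this chain as $D_0$.

The remaining rules have width at most $d+1$, and bipartite matching splits them into $d+1$ chains. We obtain a $(d+1,k)$-decomposition in polynomial time, and Theorem 2 gives an output-polynomial algorithm.

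Suppose that deleting at most $k$ rules of breadth at most $b$ leaves a chain. Two costs that agree on the deleted rules are then comparable. By Lemma 2, $K\le(m+1)^{kb}$. This proves the first statement.

Next, suppose $\mathcal C$ is decomposable but not almost hierarchical. Its members have bounded width and boundedly many non-regular rules. By Lemma 4 and closure under deletion, it contains conflicts of every size. Join $\ell$ bundles in series, with costs $\alpha_i$ and $\beta_i$ in the $i$th bundle. Lemma 5 gives $K=2^\ell$, which proves the second statement.

The third statement is Proposition 2. □

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. A class of rulebooks over $\mathbf R_+$ and $\mathbf R_{\mathrm m}$, closed under isomorphism and deletion of rules, has an output-polynomial algorithm if and only if it has bounded width and the sum rules of each member form a chain.*

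For these two monoids the reductions can use integer weights with polynomially many bits. The negative part of Corollary 1 thus also applies to algorithms that inspect the bits of the weights.

*Example 2.* Consider the rulebooks of form (C4) and their sub-rulebooks, in which each rule is incomparable with at most one other. If all rules are bottlenecks, the front can be computed in time $K+1$ times a polynomial. If all rules are counters $\mathbf N_2$, there is no output-polynomial algorithm unless P = NP, although $\mathbf N_2$ is regular and has only three elements.

Construction B also bounds the exponent in Theorem 2 from below. The Strong Exponential Time Hypothesis (SETH) [10] implies that there is no $\delta>0$ for which CNF satisfiability on $v$ variables can be decided in time $2^{(1-\delta)v}$ times a polynomial in the formula size.

**Theorem 3.** *Assume SETH, and fix $d\ge1$ and $0<\epsilon<1$. No algorithm solves RSPP in time $(K+1)^{\lceil d/2\rceil-\epsilon}(n+m)^{O(1)}$ on rulebooks with a given $(d,0)$-decomposition, even if all rules are Boolean bottlenecks.*

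*Proof.* Given a formula on $v$ variables, put $h=\lceil d/2\rceil$ and $\ell=\lceil v/h\rceil$, adding unused variables if necessary. Construction B has polynomial size, uses $2h\le d+1$ chains, and has fewer than $h2^\ell$ guards. By Lemma 9, such an algorithm would decide satisfiability in time
$$(h2^\ell)^{h-\epsilon}\,|\varphi|^{O(1)}=2^{(1-\epsilon/h)v}\,|\varphi|^{O(1)}.$$
This contradicts SETH. □

## 8 Summary

We have classified exact shortest path planning for all admissible classes of rulebooks, in the model where costs are multiplied and compared. Assuming P ≠ NP, polynomial time extends beyond the regular hierarchies of [17] only by a bounded number of rules of finite breadth. Output-polynomial time additionally allows any number of bottlenecks, provided that the width stays bounded. Every other admissible class contains arbitrarily large antichains, non-regular chains, or strong conflicts, and each of these patterns encodes satisfiability.

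Two directions remain open: i) cumulative monoids that are noncommutative or non-regular, which the trichotomy does not cover, and ii) the best possible dependence of the running time on the number of rules.
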